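# Sparse Linear Programming via Subspace Augmented Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order and coordinate methods converge linearly on Linear Programs (LP), but their known complexity bounds grow polynomially with a Hoffman-type constant $H$. A single near-dependency in the data can make $H$ exponentially large. We modify the Augmented Lagrangian and Coordinate Descent (AL-CD) method of Yen et al. by centering its proximal term on a ball in the span of the past iterates. For every $k$ simultaneously, the resulting method finds an $\epsilon$-precise solution in $\tilde O((k+1)^2(1+a\theta_k)\log(1/\epsilon))$ passes of coordinate descent. Here $a$ bounds the column norms of the constraint matrix $A$, and $\theta_k\le H$ is the error-bound constant left after the $k$ worst directions are discarded. The constant $H$ enters only through logarithms, and the discarded directions need not be known. For sparse LPs, $\theta_k$ can be bounded independently of the conditioning of the active submatrix. A variant uses $\tilde O((k+1)(1+\|A\|\theta_k)\log(1/\epsilon))$ matrix-vector products, which is optimal for deterministic methods up to logarithmic factors.

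## 1 Introduction

Many Linear Programs in machine learning are too large for matrix factorization, although one pass over their $m\times n$ constraint matrix is cheap. For such problems Yen, Zhong, Hsieh, Ravikumar and Dhillon [1] combined the Augmented Lagrangian Method (ALM) with randomized Coordinate Descent (CD). Their main theorem bounds the number of coordinate updates by $O(\gamma n\log^2(1/\epsilon))$, where $\gamma$ grows polynomially with the Hoffman constant [2] of the subproblems.

Later work removed one logarithm [3] and made the dependence on conditioning linear. Restarted primal-dual hybrid gradient needs $O((\|A\|/\alpha)\log(1/\epsilon))$ matrix-vector products on an $\alpha$-sharp LP, which is optimal in terms of $\alpha$ [4]. Stochastic and coordinate counterparts appear in [5, 6], and [6] replaces $\|A\|$ by the largest row norm. Finer bounds use the optimal basis or the geometry of level sets [7, 8]. Cole et al. [9] obtain a bound polynomial in the dimensions and in the circuit imbalance of $A$. Each of these measures is determined by the worst direction of the problem, however well conditioned the other directions are.

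For linear systems the situation is better. Conjugate Gradient pays only logarithmically for the size of a few outlying eigenvalues [10], and it admits bounds in terms of determinants [11]. Krylov and Anderson acceleration have been applied to splitting methods [12, 13, 14], but we know of no global guarantee of this kind under inequality constraints, where the active set keeps changing. Kelner et al. [15] obtain polylogarithmic dependence on the global condition number for smooth, strongly convex sums of non-interacting components. Cutting planes can handle a small block of difficult variables [16, 17], provided the block is given in advance.

In this work we prove such a guarantee for every solvable LP. We define deflated Hoffman constants $H\ge\theta_0\ge\theta_1\ge\dots\ge\theta_{m+n}=0$ and show that a subspace version of AL-CD needs

$$\tilde O\big(n\,(k+1)^2(1+a\theta_k)\log(1/\epsilon)\big)$$

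coordinate updates, for the best $k$. At $k=0$ this gives, up to logarithmic factors, the linear dependence on conditioning of [4, 6]. For $k>0$ it can be exponentially smaller. Section 2 gives sparse instances where the Hoffman constant and the circuit imbalance are $\Omega(1/\omega)$, while our bound is polylogarithmic in $1/\omega$.

The method is built from known parts: the proximal method of multipliers [18], search over a growing subspace as in Krylov methods and [19], accelerated CD [20], and cutting planes for nonexpansive maps [21, 22]. The new step is the outer analysis. Monotonicity alone forces the iterates to form a triangular matrix with a large determinant, and an error bound outside $k$ directions forces the same determinant to be small.

## 2 Sparse Linear Program and Deflated Hoffman Constants

We use the general form of [1],

$$\min_{x\in\mathbb R^n} c^Tx\quad s.t.\quad A_Ix\le b_I,\ \ A_Ex=b_E,\ \ x_j\ge0,\ j\in[n_b].\tag{1}$$

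We assume that (1) has an optimal solution and that $A=[A_I;A_E]$ has no zero row or column. Unmarked norms are Euclidean or spectral, $\Pi_C$ is the projection onto $C$, and operations are counted in real arithmetic.

Let $X=\{x:x_j\ge0,\ j\in[n_b]\}$, $Y=\{y:y_I\ge0\}$, $Z=X\times Y$ and $N=m+n$. For $z=(x,y)\in Z$ define

$$\mathcal T(z)=Mz+h+\mathcal N_Z(z),\qquad M=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad h=\begin{bmatrix}c\\b\end{bmatrix},\tag{2}$$

where $\mathcal N_Z$ is the normal cone. The operator $\mathcal T$ is maximal monotone, and its zeros form the set $Z^*$ of optimal primal-dual pairs. The KKT residual is $r(z)=\mathrm{dist}(0,\mathcal T(z))$.

Fix $R>0$ with $R\ge\mathrm{dist}(0,Z^*)$, and let $\Omega=\{z\in Z:\|z\|\le12R\}$. For a set $C$ put

$$\theta(C)=\inf\{\theta\ge0:\ \mathrm{dist}(z,C)\le\theta\,r(z)\ \text{ for all }z\in\Omega\},\qquad H=\theta(Z^*).\tag{3}$$

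If $z\in\Omega$ and $v\in\mathcal T(z)$, then $z$ has infeasibility at most $\|v\|$ and duality gap $h^Tz=\langle v,z\rangle\le12R\|v\|$. So $H$ is at most $1+12R$ times the Hoffman constant of the KKT system, and in particular it is finite. The normalized duality gap of [4] is at most $r(z)$, so also $H\le1/\alpha$ if the LP is $\alpha$-sharp on $\Omega$.

**Definition 1** (Deflated Hoffman Constant). *For an integer $k\ge0$, let*

$$\theta_k=\min\Big\{H,\ \inf\theta(z^*+W+L)\Big\}.\tag{4}$$

*The infimum ranges over $z^*\in Z^*\cap\Omega$, subspaces $W$ with $\dim W\le k$, and subspaces $L$ such that $z^*+l\in Z^*$ for all $l\in L$ with $\|l\|\le R/\sqrt{k+1}$.*

The subspace $W$ holds the badly conditioned directions, and nothing is assumed about the error along it. The subspace $L$ accommodates a large optimal face, and $L=\{0\}$ is always allowed. For a linear system, $\theta_{2j}$ is at most the reciprocal of the $(j+1)$-th smallest nonzero singular value of $A$.

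The constants can be bounded from one optimal pair $z^*$ with $\|z^*\|\le R$. Let $w^*=Mz^*+h$ be its vector of reduced costs and slacks, and let $\hat a$ be the largest norm of a row or column of $A$. Given a margin $0<\xi\le R$, split the $N$ coordinates into three sets:

- $\mathcal P$ (clearly active): the free coordinates and those with $z_i^*\ge\xi$;
- $\mathcal S$ (clearly inactive): those with $w_i^*\ge\hat a\xi$;
- $\mathcal D$ (nearly degenerate): all others.

**Proposition 1** (Explicit Bounds).

*(a) If $k\ge|\mathcal P|+|\mathcal D|$, then $\hat a\theta_k\le13R/\xi$.*

*(b) Let $0<\sigma\le\hat a$, and suppose the submatrix of $A$ with rows and columns in $\mathcal P$ has $j$ singular values in $(0,\sigma)$. Let $k\ge2j+2|\mathcal D|$. If $Z^*$ is a single point, or if $k\ge R^2/\xi^2$, then $\theta_k\le27R/(\xi\sigma)$.*

The bound of [7] depends on the smallest margin and on the whole optimal basis. In (b), the $|\mathcal D|$ smallest margins and the $j$ smallest singular values may be arbitrarily small. We give two examples.

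**Primal and Dual Sparse LP.** Suppose all but $s$ variables and constraints are clearly inactive. Then $\hat a\theta_s\le13R/\xi$, whatever the conditioning of the active submatrix. If all constraints are equalities, primal sparsity suffices. When all but $s$ variables are clearly inactive, (b) with $\sigma=\hat a$ gives $\hat a\theta_k\le27R/\xi$ for $k\ge\max\{2s,R^2/\xi^2\}$.

**Nearly Parallel Binding Constraints.** Let $A$ have entries in $[-2,2]$, $O(1)$ nonzeros per row and column, and leading block $\left[\begin{smallmatrix}1&1\\1&1+\omega\end{smallmatrix}\right]$ with $0<\omega\le1$. Take the constraints $Ax\le b$, $x\ge0$ and set

$$x^*=e_1+e_2,\quad y^*=e_1+e_2,\quad b=Ax^*+(0,0,1,\dots,1),\quad c=-A^Ty^*+(0,0,1,\dots,1).$$

The pair $(x^*,y^*)$ is the unique solution, and we take $R=2$. The point $x=x^*+(e_1-e_2)/4$ is feasible, and both its objective excess and $r(x,y^*)$ equal $\omega/4$. So $H$ and the Hoffman constant of the primal optimal set are $\Omega(1/\omega)$. The first column of the inverse of the leading block gives a circuit of $[A\ \ {-I}]$ with imbalance at least $1/\omega$. In contrast, Proposition 1 with $\xi=1/\hat a$ gives $\theta_4\le26$ and $H=\theta_0=O(1/\omega)$. Theorem 3 below solves these instances in expected time $nnz(A)\,\mathrm{polylog}(N/\omega)\log(R/\epsilon)$.

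## 3 Subspace Augmented Coordinate Descent

The algorithm receives $R$, an upper bound $a$ on the column norms of $A$, a number $\bar H\ge\max\{8H,1/a\}$, a penalty $\eta\in[1/a,\bar H]$, and a precision $0<\epsilon\le R/2$. Put

$$\tau=\frac{\eta}{2\bar H},\qquad\delta=\frac{\tau^2}{400},\qquad\nu=\frac{\delta^2}{200},\qquad\Lambda=\log(Na\bar H).$$

The notation $\tilde O$ hides powers of $\Lambda$. We describe CD on the primal variables. Applying the method to the dual LP gives a version that works on rows.

### 3.1 Augmented Lagrangian Method with a Proximal Set

The proximal method of multipliers [18] moves from a point $u$ to the solution of $0\in\eta\mathcal T(z)+z-u$. We replace the point $u$ by a convex set $K_t$ and solve $0\in\eta\mathcal T(z)+z-\Pi_{K_t}(z)$, so that motion inside $K_t$ is not penalized.

The method runs in epochs, each with a center $o$ and a radius $\rho$. The set $K_t$ is a ball around $o$ in the span of the epoch's earlier displacements. We accept any pair with

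$$z_t\in Z,\qquad g_t\in-\eta\mathcal T(z_t),\qquad\|g_t-(z_t-\Pi_{K_t}(z_t))\|\le\delta\rho.\tag{5}$$

> **Algorithm 1** Subspace Augmented Lagrangian Method
>
> Initialization: $o=0$, $\rho=R$.
>
> **while** $\rho>\epsilon$, start an epoch with $t=0$ and $V_0=\{0\}$:
> 1. Set $K_t=o+\{u\in V_t:\|u\|\le4\rho\}$.
> 2. Find $(z_t,g_t)$ satisfying (5).
> 3. If $\|g_t\|\le\tau\rho$, set $o\leftarrow z_t$ and $\rho\leftarrow\rho/2$, and end the epoch.
> 4. Otherwise set $V_{t+1}=V_t+\mathrm{span}(z_t-o)$, increase $t$, and go to 1.
>
> Output: $o$.

### 3.2 Solving the Subproblem via Coordinate Descent and Cutting Planes

Let $J=(I+\eta\mathcal T)^{-1}$. For $u=(\bar x,\bar y)$, put $y(x)=\Pi_Y(\bar y+\eta(Ax-b))$. Then $J(u)=(x^+,y(x^+))$, where $x^+$ minimizes

$$F(x)=c^Tx+\frac1{2\eta}\|y(x)\|^2+\frac1{2\eta}\|x-\bar x\|^2\quad\text{over }X.\tag{6}$$

This is the subproblem of [1] with a primal proximal term. Put $\lambda=\eta a^2+1/\eta$, $\mu=1/(\eta\lambda)$ and $\mathrm{PG}(x)=\Pi_X(x-\nabla F(x)/(n\lambda))$.

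> **Algorithm 2** Accelerated CD for (6)
>
> **repeat** the following trial:
> 1. From $\mathrm{PG}(\bar x)$, run $\big\lceil\frac{2n}{\sqrt\mu}\log\frac{17n}{\mu\nu}\big\rceil$ updates of the APCG method [20, Algorithm 2], obtaining $x'$.
> 2. Set $x=\mathrm{PG}(x')$ and $e=\nabla F(x)-\nabla F(x')+n\lambda(x'-x)$.
>
> **until** $\eta\|e\|\le\nu\rho$.
>
> Output: $z=(x,y(x))$ and $g=z-u-(\eta e,0)$.

Solving $0\in\eta\mathcal T(z)+z-\Pi_{K_t}(z)$ amounts to finding a fixed point of the nonexpansive map $\Pi_{K_t}\circ J$. This problem has dimension at most $t$, so cutting planes apply, as in [22].

> **Algorithm 3** Cutting planes for (5)
>
> Run Vaidya's method [21] in $o+V_t$, starting from the ball of radius $5\rho$ around $o$. If $V_t=\{0\}$, the only query is $o$. Answer a query $u$ as follows.
> 1. If $\|u-o\|>5\rho$, return the cut through $u$ with outer normal $u-o$.
> 2. Otherwise obtain $(z,g)$ from Algorithm 2, and set $\tilde G=u-\Pi_{K_t}(z)$.
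> 3. If $\|\tilde G\|\le\delta\rho/2$, stop and output $(z,g)$. Otherwise return the cut through $u$ with outer normal $\tilde G$.

### 3.3 Convergence Analysis

We bound the outer and inner iterations separately and then combine them. Proofs are in Appendix A, and all constants in $O(\cdot)$ are absolute.

**Theorem 1** (Outer Iteration Complexity). *Algorithm 1 maintains $\mathrm{dist}(o,Z^*)\le\rho$. For every $k$ with $4\theta_k<\eta$, each epoch ends after $O((k+1)\log(1/\tau))$ iterations.*

The analysis in [1] needs the penalty to exceed an error-bound constant of the problem. Here every $\eta\in[1/a,\bar H]$ works, because $\theta_N=0$. A smaller penalty leaves more directions for the subspace to find.

**Theorem 2** (Inner Iteration Complexity). *At iteration $t$, Algorithm 3 finds a pair satisfying (5) with $O((t+1)\Lambda)$ calls to Algorithm 2 and $O((N(t+1)^2+t^4)\Lambda)$ other operations. A trial of Algorithm 2 makes $O(na\eta\Lambda)$ coordinate updates, has expected cost $O(nnz(A)\,a\eta\Lambda)$, and succeeds with probability at least $1/2$.*

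Together these give the main result.

**Theorem 3** (Iteration Complexity). *The output of Algorithm 1 is within distance $\epsilon$ of $Z^*$. For every $k$ with $4\theta_k<\eta$ and every $p\in(0,1)$, with probability at least $1-p$ the total number of coordinate updates is*

$$O\Big(n\,a\eta\,\Lambda\Big[(k+1)^2\Lambda^3\log\frac R\epsilon+\log\frac1p\Big]\Big).\tag{7}$$

*The expected number of arithmetic operations is*

$$O\Big(\big[(k+1)^2a\eta\,nnz(A)\,\Lambda^4+N(k+1)^3\Lambda^4+(k+1)^5\Lambda^6\big]\log\frac R\epsilon\Big).\tag{8}$$

Interleaving $O(\Lambda)$ values of $\eta$ removes the need to choose one.

**Corollary 1** (Adaptive Complexity). *Given $R$, $a$ and $\bar H$, a point within distance $\epsilon$ of $Z^*$ can be computed in expected time*

$$\tilde O\Big(\min_{k\ge0}\big\{(k+1)^2(1+a\theta_k)\,nnz(A)+Nk^3+k^5\big\}\log\frac R\epsilon\Big).$$

### 3.4 Optimal Number of Matrix-Vector Products

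One factor of $k+1$ in (7) comes from Algorithm 3. It disappears if we count only accesses to $A$, because the action of $M$ on $V_t$ can be stored. In the next two theorems, a *product* returns $(Ax,A^Ty)$ for a chosen pair $(x,y)$. The vectors $b,c$ are given, and computation between products is not counted.

**Theorem 4** (Product Complexity). *Let $a\ge\|A\|$. Step 2 of Algorithm 1 has a deterministic implementation with which, for every $k$ with $4\theta_k<\eta$, the algorithm uses $O((k+1)\,a\eta\,\Lambda^2\log(R/\epsilon))$ products. Interleaving over $\eta$ gives $\tilde O(\min_k(k+1)(1+a\theta_k)\log(R/\epsilon))$ products.*

**Theorem 5** (Lower Bound). *Let $k\ge0$ and $\kappa\ge48$. For every deterministic algorithm there is an instance of (1) with $\|A\|\le2$, $\theta_k\le\kappa/2$, $H\le(k+1)\kappa$ and $N\le(k+1)\kappa$, on which reaching distance $R/2$ from $Z^*$ takes $\Omega((k+1)\kappa)$ products.*

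## 4 Practical Issues

### 4.1 Parameters and Memory

The algorithm never uses $k$, $W$ or $L$. The estimate $\bar H$ enters the bounds only through $\Lambda$, so a crude overestimate is enough. A basis of $V_t$ takes $O(N(k+1)\Lambda)$ memory and is discarded after each epoch.

### 4.2 Scope of the Bounds

The gain requires $\theta_k$ to fall quickly for small $k$. Otherwise (7) at $k=0$ loses logarithmic factors against [6]. The constant $\theta_k$ depends on $b$ and $c$, so our bound does not dominate [9] on every instance. Alternating with either method gives the better guarantee at twice the cost.

We do not claim that the factor $(k+1)^2$ in (7) is optimal. We have not optimized the absolute constants, analyzed rounding errors, or run experiments.

# A Appendix A: Proofs for the Convergence Analysis

## A.1 Convergence of the Subspace Augmented Lagrangian Method

Consider an epoch with $\mathrm{dist}(o,Z^*)\le\rho$. We use *normalized coordinates*: $z$ is replaced by $(z-o)/\rho$, and $g$ and the values of $\mathcal T$ are divided by $\rho$. This preserves monotonicity and every inequality of the form $\mathrm{dist}\le\theta r$. Now $o=0$, $\rho=1$, and the solution $\bar z$ nearest to the center has $\|\bar z\|\le1$. Recall that $\tau\le1/2$.

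Write

$$u_t=\Pi_{K_t}(z_t),\qquad d_t=z_t-u_t=d_t^\parallel+d_t^\perp,\qquad d_t^\parallel\in V_t,\quad d_t^\perp\perp V_t.$$

The vector $d_t^\parallel$ is a nonnegative multiple of $u_t$, and it is zero unless $\|u_t\|=4$. Hence

$$\langle d_t,u_t\rangle=4\|d_t^\parallel\|,\qquad\langle d_t,u-u_t\rangle\le0\quad\text{for }u\in K_t.\tag{9}$$

Call iteration $t$ *non-final* if $\|g_t\|>\tau$.

**Lemma 1** (Bounded Iterates). *For every $z'\in Z^*$,*

$$\|d_t\|^2\le\langle d_t,z'-u_t\rangle+\delta\|z_t-z'\|.\tag{10}$$

*Moreover $\|d_t\|\le2$ and $\|z_t\|\le6$. If $t$ is non-final, then*

$$\|d_t\|\ge\tau/2,\qquad\delta\le\|d_t\|^2/100,\qquad\|g_t\|\le1.01\|d_t\|.\tag{11}$$

*Proof.* Monotonicity gives $\langle g_t,z'-z_t\rangle\ge0$, and (5) gives $\|g_t-d_t\|\le\delta$. Thus $\langle d_t,z'-z_t\rangle\ge-\delta\|z_t-z'\|$, which is (10).

Taking $z'=\bar z$ and using (9) gives $\|d_t\|^2\le\|d_t\|+\delta(\|d_t\|+5)$. Since $\delta\le1/1600$, we get $\|d_t\|\le2$, and so $\|z_t\|\le6$.

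For non-final $t$ we have $\|d_t\|\ge\tau-\delta\ge\tau/2$. The rest of (11) follows from $\delta=\tau^2/400$. ∎

We first treat a penalty that exceeds the full Hoffman constant.

**Lemma 2** (Contraction). *Suppose $\mathrm{dist}(z_t,Z^*)\le\|g_t\|/4$. If $t$ and $t+1$ are non-final, then $\|d_{t+1}\|\le0.6\|d_t\|$.*

*Proof.* Inequality (10) at $\bar z$ gives $\langle d_t,z_t\rangle\le\|d_t\|+7\delta$. By (11),

$$\|z_t\|^2=\|u_t\|^2+2\langle d_t,z_t\rangle-\|d_t\|^2\le16+2\|d_t\|.$$

Since $z_t\in V_{t+1}$, this implies $\mathrm{dist}(z_t,K_{t+1})\le\|d_t\|/4$.

Let $z'=\Pi_{Z^*}(z_t)$. Then $\|z_t-z'\|\le0.26\|d_t\|$, so $\|z'\|\le7$ and $\mathrm{dist}(z',K_{t+1})\le0.51\|d_t\|$. Applying (9), (10) and (11) at iteration $t+1$ gives

$$\|d_{t+1}\|^2\le\|d_{t+1}\|\,\mathrm{dist}(z',K_{t+1})+13\delta\le0.51\|d_t\|\|d_{t+1}\|+0.13\|d_{t+1}\|^2.$$

The claim follows because $0.51/0.87<0.6$. ∎

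For smaller penalties we use the following structure, which needs no error bound.

**Lemma 3** (Triangular Structure). *Let $\|z^\circ\|\le2$ and $0<\zeta\le1$. Let $L$ be a subspace with $z^\circ+l\in Z^*$ for all $l\in L$ of norm at most $\zeta$. Suppose iterations $0,\dots,T-1$ are non-final, and put $\gamma_t=\|d_t^\perp\|$. Then for $s,t<T$:*

*(i) $\tau/3\le\gamma_t\le2$ and $\|d_t\|\le\sqrt2\gamma_t$. The vectors $q_t=d_t^\perp/\gamma_t$ are orthonormal, and $V_t=\mathrm{span}(q_0,\dots,q_{t-1})$.*

*(ii) $\sum_t\|\Pi_Lq_t\|^2\le4/\zeta^2$.*

*(iii) $\langle q_s,u_t\rangle=0$ for $s\ge t$, and $\langle q_s,u_t\rangle\ge\gamma_t^2/(2\gamma_s)$ for $s<t$.*

*Proof.* Choose $l\in L$ with $\|l\|\le\zeta$ and $\langle d_t,l\rangle=\zeta\|\Pi_Ld_t\|$. Apply (10) to $z'=z^\circ-l$, which has norm at most 3. By (9),

$$\|d_t\|^2+\zeta\|\Pi_Ld_t\|\le\langle d_t^\perp,z^\circ\rangle+2\|d_t^\parallel\|-4\|d_t^\parallel\|+9\delta.$$

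Since $9\delta<\|d_t\|^2$, we obtain

$$2\|d_t^\parallel\|+\zeta\|\Pi_Ld_t\|<\langle d_t^\perp,z^\circ\rangle\le2\gamma_t.\tag{12}$$

So $\|d_t^\parallel\|<\gamma_t$, which together with Lemma 1 gives the inequalities in (i). The rest of (i) holds because $d_t^\perp$ is the component of $z_t$ orthogonal to $V_t$.

By (12),

$$\zeta\gamma_t\|\Pi_Lq_t\|\le\zeta\|\Pi_Ld_t\|+\|d_t^\parallel\|\le\gamma_t\langle q_t,z^\circ\rangle.$$

Bessel's inequality now gives (ii).

The first claim of (iii) holds because $u_t\in V_t$. For $s<t$, monotonicity gives $\langle g_s-g_t,z_s-z_t\rangle\le0$, hence $\langle d_s-d_t,z_s-z_t\rangle\le24\delta$. Substituting $z=u+d$ yields

$$\|d_s-d_t\|^2\le\langle d_t,u_s-u_t\rangle+\langle d_s^\parallel,u_t-u_s\rangle+\gamma_s\langle q_s,u_t\rangle+24\delta.$$

The first term on the right is nonpositive because $u_s\in K_t$. The second is nonpositive because $\langle d_s^\parallel,u_s\rangle=4\|d_s^\parallel\|$ and $\|u_t\|\le4$. The left side is at least $\gamma_t^2$ because $d_s\in V_t$. Finally, $24\delta\le0.24\|d_t\|^2\le\gamma_t^2/2$. This proves (iii). ∎

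A long triangular family of this kind cannot stay near a subspace of small dimension.

**Lemma 4** (Determinant Bound). *Let $\gamma_0,\dots,\gamma_{T-1}\in[\tau/3,2]$. Let $\beta_0,\dots,\beta_{T-1}\in\mathbb R^T$ have norm at most $12/\tau$ and entries*

$$\beta_t(s)=0\ \ (s\ge t),\qquad\beta_t(s)\ge\frac{\gamma_t}{2\gamma_s}\ \ (0\le s<t).$$

*If every $\beta_t$ is within distance 3 of a subspace $E$ with $\dim E\le k'$, then*

$$T\le400\big((k'+1)\log_2(6/\tau)+2\big).$$

*Proof.* Let $\ell=400$, $B=\lfloor T/\ell\rfloor-1$ and $\Gamma=\log(6/\tau)$. We may assume $B\ge1$. For $\ell\le t<(B+1)\ell$ put

$$\phi_t=\frac1\ell\sum_{i=1}^\ell(\log\gamma_t-\log\gamma_{t-i}).$$

For fixed $i$, the sum over $t$ of $\log\gamma_t-\log\gamma_{t-i}$ telescopes to $i$ differences, each at least $-\Gamma$. So $\sum_t\phi_t\ge-\ell\Gamma$. Some residue class $t_1<\dots<t_B$ modulo $\ell$ therefore has $\sum_i\phi_{t_i}\ge-\Gamma$.

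Let $f_i$ be the indicator vector of $\{t_i-\ell,\dots,t_i-1\}$ divided by $\sqrt\ell$. These vectors are orthonormal. Define the $B\times B$ matrix $C_{ij}=\langle f_i,\beta_{t_j}\rangle$. It is upper triangular, since $t_i-\ell\ge t_j$ for $i>j$. By the arithmetic-geometric mean inequality,

$$C_{ii}\ge\frac1{2\sqrt\ell}\sum_{s=t_i-\ell}^{t_i-1}\frac{\gamma_{t_i}}{\gamma_s}\ge10\exp(\phi_{t_i}).$$

Hence $\det C\ge10^B\tau/6$.

Let $E'\subseteq\mathbb R^B$ be the image of $E$ under $\beta\mapsto(\langle f_i,\beta\rangle)_i$. Every column of $C$ has norm at most $12/\tau$ and lies within distance 3 of $E'$. Apply the linear map that multiplies $E'$ by $\tau/3$ and fixes its orthogonal complement. The resulting columns have norm at most $\sqrt{4^2+3^2}=5$. Hadamard's inequality gives $(\tau/3)^{k'}\det C\le5^B$.

The two estimates give $2^B\le(6/\tau)^{k'+1}$. Since $T<\ell(B+2)$, the lemma follows. ∎

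**Proof of Theorem 1.** In the original coordinates, we show by induction over epochs that

$$\mathrm{dist}(o,Z^*)\le\rho,\qquad\|o\|\le12(R-\rho).\tag{13}$$

This holds initially. Given (13), Lemma 1 yields $\|z_t\|\le\|o\|+6\rho\le12(R-\rho/2)$, so every iterate of the epoch lies in $\Omega$. The final iterate has $\mathrm{dist}(z_t,Z^*)\le H\|g_t\|/\eta\le H\tau\rho/\eta\le\rho/2$. Thus (13) is preserved.

Now let $4\theta_k<\eta$. By (4) one of two cases holds.

**Case 1: $4H<\eta$.** Since $r(z_t)\le\|g_t\|/\eta$, Lemma 2 applies. At non-final iterations the normalized value of $\|d_t\|$ lies in $[\tau/2,2]$. So there are $O(\log(1/\tau))$ of them.

**Case 2: $\theta(z^*+W+L)<\eta/4$ for a triple allowed in Definition 1.** In the original coordinates, $\|\bar z\|\le12R$ by (13), so $\|z^*-\bar z\|\le24R$. Put

$$z^\circ=\bar z+\frac\rho{24R}(z^*-\bar z),\qquad\zeta=\frac1{24\sqrt{k+1}}.$$

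Then $\|z^\circ-o\|\le2\rho$. By convexity of $Z^*$, we have $z^\circ+l\in Z^*$ for all $l\in L$ with $\|l\|\le\zeta\rho$. So Lemma 3 applies in normalized coordinates, which we use from here on.

Suppose iterations $0,\dots,T-1$ are non-final, and let $W'=W+\mathrm{span}(z^*)$. The error bound, (11) and Lemma 3(i) give

$$\mathrm{dist}(u_t,W'+L)\le\|d_t\|+\|g_t\|/4\le2\gamma_t.\tag{14}$$

Let $Q=[q_0,\dots,q_{T-1}]$ and $\beta_t=Q^Tu_t/\gamma_t$, so that $Q\beta_t=u_t/\gamma_t$. By Lemma 3, these vectors satisfy the norm and entry conditions of Lemma 4. It remains to construct $E$.

Let $E_0$ be spanned by the right singular vectors of $\Pi_LQ$ with singular value above $1/2$. By Lemma 3(ii), $\dim E_0\le16/\zeta^2$. Put $G=(I-\Pi_L)Q$. The matrix $G^TG=I-Q^T\Pi_LQ$ leaves $E_0^\perp$ invariant, and its eigenvalues there are at least $3/4$. So

$$G^\#=(G^TG|_{E_0^\perp})^{-1}\Pi_{E_0^\perp}G^T$$

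satisfies $G^\#G=\Pi_{E_0^\perp}$ and $\|G^\#\|\le2/\sqrt3$.

By (14), $Q\beta_t=w+l+e$ with $w\in W'$, $l\in L$ and $\|e\|\le2$. Therefore

$$\beta_t=\Pi_{E_0}\beta_t+G^\#(I-\Pi_L)w+G^\#(I-\Pi_L)e.$$

Thus $\beta_t$ is within $4/\sqrt3<3$ of $E=E_0+G^\#(I-\Pi_L)W'$, and $\dim E\le16/\zeta^2+k+1=O(k+1)$. Lemma 4 gives $T=O((k+1)\log(1/\tau))$. ∎

## A.2 Complexity of the Subproblem

We use two published results.

**Lemma 5** (APCG [20, Theorem 1, Algorithm 2 and Section 4]). *Let $F$ be $\mu\lambda$-strongly convex on $\mathbb R^n$, with each partial derivative $\lambda$-Lipschitz in its own coordinate. Let $x^+$ minimize $F$ over $X$, with value $F^*$. Started at $x^0\in X$, the APCG iterates lie in $X$ and satisfy*

$$\mathbb E F(x^i)-F^*\le\Big(1-\frac{\sqrt\mu}n\Big)^i\Big(F(x^0)-F^*+\frac{\mu\lambda}2\|x^0-x^+\|^2\Big).$$

*Each update evaluates one uniformly chosen partial derivative. For $\mu<1$, the iterates and evaluation points can be kept as scalar combinations of two stored vectors that change only in the chosen coordinate.*

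**Lemma 6** (Cutting Planes [21]). *Let $C$ be a convex subset of the ball of radius 5 in $\mathbb R^t$, and suppose $C$ contains a ball of radius $\varepsilon\le1/2$. If each query outside $C$ is answered by a separating hyperplane, Vaidya's method queries a point of $C$ within $O(t\log(t/\varepsilon))$ queries and $O(t^4\log(t/\varepsilon))$ further operations.*

**Lemma 7** (Inexact Resolvent). *Suppose $\mathrm{dist}(u,Z^*)\le6\rho$. The output of Algorithm 2 satisfies*

$$g\in-\eta\mathcal T(z),\qquad\|z-g-u\|\le\nu\rho,\qquad\|z-J(u)\|\le\nu\rho.$$

*Each trial has the cost and success probability stated in Theorem 2.*

*Proof.* We have $\nabla F(x)=c+A^Ty(x)+(x-\bar x)/\eta$. The optimality conditions of the projections defining $x$ and $y(x)$ are

$$e\in\nabla F(x)+\mathcal N_X(x),\qquad(\bar y-y(x))/\eta\in b-Ax+\mathcal N_Y(y(x)).$$

Together they say $-g/\eta\in\mathcal T(z)$, that is, $z=J(z-g)$. The stopping test gives $\|z-g-u\|=\eta\|e\|\le\nu\rho$. Since $J$ is nonexpansive, $\|z-J(u)\|\le\nu\rho$.

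The function $F$ satisfies Lemma 5, and its gradient is $n\lambda$-Lipschitz. For $v\in\mathbb R^n$ and $v'\in X$, the standard projected gradient inequality reads

$$F(\mathrm{PG}(v))-F(v')+\frac{n\lambda}2\|\mathrm{PG}(v)-v'\|^2\le\frac{n\lambda}2\|v-v'\|^2.\tag{15}$$

Firm nonexpansiveness of $J$ gives $\|\bar x-x^+\|\le\|u-J(u)\|\le6\rho$. So (15) with $(v,v')=(\bar x,x^+)$ bounds the last factor in Lemma 5 by $18n\lambda\rho^2$. With $v=v'=x'$, it gives

$$\|e\|^2\le4n^2\lambda^2\|x-x'\|^2\le8n\lambda(F(x')-F^*).$$

After the prescribed number $i$ of updates,

$$\mathbb E\,\eta^2\|e\|^2\le144(n/\mu)^2\rho^2\exp(-i\sqrt\mu/n)\le\nu^2\rho^2/2.$$

By Markov's inequality the trial succeeds with probability at least $1/2$.

Since $1\le a\eta\le a\bar H$ and $1/\tau\le2a\bar H$, we have $i=O(na\eta\Lambda)$. We maintain the products of $A$ with the two stored vectors of Lemma 5. An update of coordinate $j$ then costs time proportional to the number of nonzeros in column $j$, which is $nnz(A)/n$ in expectation. The rest of a trial costs $O(nnz(A))$. ∎

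**Proof of Theorem 2.** Use normalized coordinates. Algorithm 2 is called only when $\|u\|\le5$, so Lemma 7 applies. If Algorithm 3 stops, then

$$\|g-(z-\Pi_{K_t}(z))\|\le\|z-g-u\|+\|\tilde G\|\le\nu+\delta/2\le\delta,$$

so (5) holds. If $V_t=\{0\}$, it stops at the first query.

Otherwise, the nonexpansive map $\Pi_{K_t}\circ J$ has a fixed point $u^*\in K_t$ by Brouwer's theorem. Put $G(u)=u-\Pi_{K_t}(J(u))$. Expanding $\|u-G(u)-u^*\|^2\le\|u-u^*\|^2$ gives $\langle G(u),u-u^*\rangle\ge\|G(u)\|^2/2$.

Consider a query rejected in Step 3. We have $\|\tilde G-G(u)\|\le\nu$, $\|u-u^*\|\le9$ and $\|\tilde G\|>\delta/2$. The last inequality implies $\nu\le\|\tilde G\|^2/50$ and $\nu\le\|\tilde G\|/100$. Hence

$$\langle\tilde G,u-u^*\rangle\ge\tfrac12(\|\tilde G\|-\nu)^2-9\nu\ge\tfrac14\|\tilde G\|^2>\tfrac\delta8\|\tilde G\|.$$

So the cut strictly separates $u$ from the ball $C\subset V_t$ of radius $\delta/8$ around $u^*$. The cuts of Step 1 do the same. In particular, no point of $C$ is ever rejected.

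Since $\dim V_t\le\min\{t,N\}$, Lemma 6 shows that the algorithm stops within $O(t\Lambda)$ queries and $O(t^4\Lambda)$ cutting-plane operations. With an orthonormal basis of $V_t$, each query needs $O(Nt)$ further operations, and so does the update of the basis. ∎

## A.3 Overall Iteration Complexity

**Proof of Theorem 3.** Correctness follows from (13). There are $\lceil\log_2(R/\epsilon)\rceil$ epochs, each with $T=O((k+1)\Lambda)$ iterations by Theorem 1. By Theorem 2, Algorithm 2 is called at most

$$C_0=O\big((k+1)^2\Lambda^3\log(R/\epsilon)\big)$$

times. This holds for all outcomes of the random choices, because every output of Algorithm 2 has passed its stopping test.

Conditionally on the past, each trial succeeds with probability at least $1/2$. The expected number of trials is therefore at most $2C_0$. By the Azuma–Hoeffding inequality, the number of trials is $O(C_0+\log(1/p))$ with probability at least $1-p$. Multiplying by the number of updates per trial gives (7).

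For (8), multiply $2C_0$ by the expected cost of a trial, and add $O((NT^3+T^5)\Lambda)$ operations per epoch. ∎

**Proof of Corollary 1.** Run one copy of the algorithm for each $\eta=2^i/a\le\bar H$, $i\ge0$, sharing operations equally, and return the first output. There are $O(\Lambda)$ copies, and every output is correct. For any $k$, the smallest $2^i/a$ exceeding $4\theta_k$ is at most $\max\{1/a,8\theta_k\}\le\bar H$. Apply (8) to that copy. ∎

## A.4 Upper and Lower Bounds on Matrix-Vector Products

The upper bound applies Tseng's splitting [23] in a seminorm. Separating an explicitly known low-rank part from the rest of a matrix was used for games in [24].

**Proof of Theorem 4.** Use normalized coordinates, which costs one product per epoch. Keep an orthonormal basis $Q$ of $V_t$ together with $MQ$, at one product per iteration. Put

$$P=I-QQ^T,\qquad S=\eta PMP,\qquad\mathcal B=\eta\mathcal T-S+I-\Pi_{K_t},\qquad\chi=a\eta.$$

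The matrix $S$ is skew-symmetric, and $\chi\ge\max\{1,\|S\|\}$. Since $M-PMP=(MQ)Q^T-Q(MQ)^TP$, the operator $\mathcal B$ is known without further products.

Both $\eta\mathcal T-S$ and $QQ^T-\Pi_{K_t}$ are monotone, so $\mathcal B-P$ is monotone. The operators $\mathcal B+S$ and $\mathcal B+2\chi P$ are maximal monotone. They are coercive because $K_t$ is bounded, and hence they are surjective.

Let $\hat z$ be a zero of $\mathcal B+S$, and put $\hat w=P\hat z$. The point $\hat z$ satisfies (5) with zero error, so $\|\hat w\|\le6$ by Lemma 1. Starting from $w_0=0$, compute $\hat z_i$, $f_i$, $e_i$ and $w_{i+1}$ from

$$0\in\mathcal B(\hat z_i)+Sw_i+2\chi f_i,\qquad f_i=P\hat z_i-w_i,\qquad e_i=Sf_i-2\chi f_i,\qquad w_{i+1}=w_i-\frac{e_i}{2\chi}.$$

Each step takes two products, for $Sw_i$ and $Sf_i$.

We have $e_i\in(\mathcal B+S)(\hat z_i)$ and $e_i=Pe_i$. Monotonicity of $\mathcal B+S-P$ gives $\langle e_i,P\hat z_i-\hat w\rangle\ge\|P\hat z_i-\hat w\|^2$. Skew-symmetry gives $\langle e_i,f_i\rangle=-2\chi\|f_i\|^2$ and $\|e_i\|^2\le5\chi^2\|f_i\|^2$. Therefore

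$$\|w_{i+1}-\hat w\|^2\le\|w_i-\hat w\|^2-\frac1\chi\|P\hat z_i-\hat w\|^2-\frac34\|f_i\|^2\le\Big(1-\frac3{8\chi}\Big)\|w_i-\hat w\|^2.$$

The first inequality also gives $\|f_i\|^2\le\frac43\|w_i-\hat w\|^2$. So $\|e_i\|^2\le240\chi^2(1-\frac3{8\chi})^i$, and $\|e_i\|\le\delta$ after $O(\chi\Lambda)$ steps. The pair $z_t=\hat z_i$, $g_t=\hat z_i-\Pi_{K_t}(\hat z_i)-e_i$ then satisfies (5).

Theorem 1 gives the first bound. The second follows as in Corollary 1, sharing products equally. ∎

The lower bound uses Nemirovski's resisting oracle [25].

**Proof of Theorem 5.** Let $d=\lfloor(k+1)\kappa/6\rfloor\ge8(k+1)$. Let $D$ be the $d\times d$ matrix with $1$ on the diagonal and $-1$ just below it. For orthogonal matrices $U,V$ with columns $u_i,v_i$, take $A=UDV^T$, $b=u_1$ and $c=0$, with equality constraints and free variables. The unique solution is $(V\mathbf1,0)$, and we set $R=\sqrt d$.

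The singular values of $D$ are

$$\sigma_i=2\sin\frac{(2i-1)\pi}{4d+2}\ge\frac{2(2i-1)}{2d+1},\qquad i=1,\dots,d.$$

Each occurs twice in $M$. Hence $\|A\|\le2$, $H\le1/\sigma_1\le(k+1)\kappa$, and

$$\theta_k\le1/\sigma_{\lfloor k/2\rfloor+1}\le3d/(k+1)\le\kappa/2.$$

Fix $u_1,v_1$ arbitrarily. Before query $i$, the first $2i-1$ columns of $U$ and $V$ are fixed. Given the query $(x,y)$, choose $v_{2i},u_{2i}$ so that $x\in\mathrm{span}(v_1,\dots,v_{2i})$ and $y\in\mathrm{span}(u_1,\dots,u_{2i})$. Then extend both orthonormal families by one more vector. The answer is now determined, because $Av_j=u_j-u_{j+1}$ and $A^Tu_j=v_j-v_{j-1}$, with $v_0=0$.

If the algorithm stops after $T\le d/4-1$ queries, choose $v_{2T+2}$ so that its primal output lies in $\mathrm{span}(v_1,\dots,v_{2T+2})$, and complete $U$ and $V$. The error is at least $\sqrt{d-2T-2}\ge R/\sqrt2>R/2$. ∎

# B Appendix B: Proof of the Explicit Bounds

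**Proof of Proposition 1.** Let $z\in\Omega$, and choose $v\in\mathcal T(z)$ with $\|v\|=r=r(z)$. Put $w=Mz+h-v$ and $\Delta=z-z^*$, so that $\|\Delta\|\le13R$.

The vectors $w,w^*$ vanish on free coordinates and are nonnegative elsewhere, and $\langle w,z\rangle=\langle w^*,z^*\rangle=0$. From $M\Delta=v+w-w^*$ and $\langle\Delta,M\Delta\rangle=0$ we get

$$\xi\big(\|w_{\mathcal P}\|_1+\hat a\|z_{\mathcal S}\|_1\big)\le\langle w,z^*\rangle+\langle w^*,z\rangle=\langle v,\Delta\rangle\le13Rr.\tag{16}$$

(a) Let $W$ be the coordinate subspace of $\mathcal P\cup\mathcal D$, and let $L=\{0\}$. Since $z^*_{\mathcal S}=0$, inequality (16) gives $\mathrm{dist}(z,z^*+W)=\|z_{\mathcal S}\|\le13Rr/(\hat a\xi)$.

(b) Since $w^*_{\mathcal P}=0$, the rows of $M\Delta=v+w-w^*$ indexed by $\mathcal P$ read

$$M_{\mathcal{PP}}\Delta_{\mathcal P}+M_{\mathcal{PD}}\Delta_{\mathcal D}=f,\qquad f=v_{\mathcal P}+w_{\mathcal P}-M_{\mathcal{PS}}z_{\mathcal S}.$$

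The columns of $M$ have norm at most $\hat a$. So (16) gives $\|f\|\le r+13Rr/\xi\le14Rr/\xi$.

The matrix $M_{\mathcal{PP}}$ has $2j$ singular values in $(0,\sigma)$. Let $E$ be the span of the corresponding right singular vectors. Let $C$ be the pseudoinverse of $M_{\mathcal{PP}}$ after those singular values are set to zero, so that $\|C\|\le1/\sigma$. Then

$$\Delta_{\mathcal P}-Cf+CM_{\mathcal{PD}}\Delta_{\mathcal D}\in E+\ker M_{\mathcal{PP}}.$$

Let $L=\ker M_{\mathcal{PP}}\cap\ker M_{\mathcal{DP}}$. Let $L'$ be its orthogonal complement in $\ker M_{\mathcal{PP}}$, so that $\dim L'\le|\mathcal D|$. Extend these subspaces by zeros to $\mathbb R^N$ and, in the block order $(\mathcal P,\mathcal D,\mathcal S)$, put

$$W=E+L'+\{(-CM_{\mathcal{PD}}d,\ d,\ 0):d\in\mathbb R^{\mathcal D}\}.$$

This subspace does not depend on $z$, and $\dim W\le2j+2|\mathcal D|$. Moreover,

$$\mathrm{dist}(z,z^*+W+L)\le\|Cf\|+\|z_{\mathcal S}\|\le\frac{27R}{\xi\sigma}\,r.$$

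It remains to check that $L$ is allowed in Definition 1. Let $l\in L$ with $\|l\|\le\xi$. Then $z^*+l\in Z$. The vector $w^*+Ml$ equals $w^*$ on $\mathcal P\cup\mathcal D$, and it is nonnegative on $\mathcal S$ because $|(Ml)_i|\le\hat a\xi$. Complementarity is preserved, so $z^*+l\in Z^*$.

If $Z^*$ is a single point, this forces $L=\{0\}$. If $k\ge R^2/\xi^2$, then $R/\sqrt{k+1}\le\xi$. In both cases $L$ is allowed. ∎
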